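# How Much Should the Trace Norm Be Weighted? Exact Error and Optimal Weights under Product Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which row and column weights give trace-norm matrix completion the smallest error. We consider a random target of fixed rank, Gaussian noise, and polynomially many observations per row, drawn from a product distribution with finitely many popularity levels. The regularization parameter is tuned among low-rank solutions. In this setting, weighting by the marginals is optimal only under uniform sampling. We find the optimal weights and their exact asymptotic error. They grow with the marginals at an exponent strictly between 2/3 and 1, and on very skewed square matrices they reduce the error by a factor approaching three.

## 1. Introduction

Salakhutdinov and Srebro (2010) proposed weighting the trace-norm by the sampling marginals $p$ and $q$. They also tried the partial weights $p^\alpha,q^\alpha$, and found on the Netflix data that $\alpha=0.9$ predicts better than both $\alpha=1$ and $\alpha=0.75$. Their analysis points to $\alpha=1$ and does not explain this.

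Later guarantees do not explain it either. Under a product distribution, marginal weights already give the optimal order of error up to a logarithm (Negahban & Wainwright, 2012). Foygel et al. (2011) smooth the weights to deal with non-product distributions, and describe the exponent $\alpha$ as a heuristic without justification. Foygel et al. (2012) place it in a larger family of norms. Other work controls the order of the error (Klopp, 2014; Chen et al., 2020), or the sample size needed for exact recovery (Chen et al., 2015; Hariri, 2026; Yan et al., 2026). But nearby values of $\alpha$ differ only in the leading constant. The exact constants we know of concern uniform sampling or full observation (Keshavan & Montanari, 2010; Donoho & Gavish, 2014; Chen et al., 2019).

In Section 3 we compute this constant under product sampling, in the model of Section 2. We prove a lower bound for every weighting, and a matching upper bound for a class of weightings that we call regular. With $s$ observations of an $n\times m$ matrix, the lower bound covers all solutions of rank at most $(s/n)^{1-\epsilon}$. For a rank-$r$ target and noise variance $\sigma^2$, tuned marginal weights give the error
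$$\frac{r\sigma^2}{s}\Big(n+m+(\sqrt n+\sqrt m)^2\Big),$$
whatever the marginals are. The last term is the price of shrinkage.

In Section 4 we minimize this price over all weightings. The optimal weights are regular and solve a cubic equation. They reduce the price to the order of $(\sum_i p_i^{1/3})^{3/2}+(\sum_j q_j^{1/3})^{3/2}$. Once the weights are chosen well, uniform sampling is therefore the worst case in this model.

In Section 5 we return to partial weighting. For every non-uniform product distribution in our model, lowering $\alpha$ slightly below 1 strictly reduces the tuned error.

## 2. Weighting in Terms of Noise and Shrinkage

### 2.1 The Model

Rows and columns are divided into finitely many *types*, each making up a fixed positive fraction. The ratio $\gamma=m/n$ is fixed and $n\to\infty$. The numbers $np_i$ and $mq_j$ are positive and depend only on the type.

The target is $X^*_{ij}=\langle u_i,v_j\rangle$. The vectors $u_i,v_j\in\mathbb R^r$ are independent centered Gaussians, with one fixed nonsingular covariance for rows and one for columns. This includes the "orthogonal" model of Salakhutdinov and Srebro.

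We draw $s$ positions independently from $\mathcal D(i,j)=p_iq_j$ and observe each with fresh $\mathcal N(0,\sigma^2)$ noise. The quantities $r$ and $\sigma>0$ are fixed, and $n^{1+\epsilon}\le s\le n^{1/\epsilon}$ for a fixed $\epsilon>0$. Put
$$d=s/n,\qquad \tau=\sigma/\sqrt d .$$

A *weighting* is a pair of positive vectors $a,b$ that depend only on the type. It gives weight $w_i=p_ia_i$ to row $i$ and $w'_j=q_jb_j$ to column $j$. For $\lambda>0$, the estimator $\hat X$ minimizes
$$\frac1{2s}\sum_{k=1}^s\big(Y_k-X_{i_kj_k}\big)^2+\lambda\big\|\mathrm{diag}(\sqrt w)\,X\,\mathrm{diag}(\sqrt{w'})\big\|_{\rm tr}.\tag{1}$$
Its error is $\|\hat X-X^*\|_{\mathcal D}^2=\sum_{ij}p_iq_j(\hat X_{ij}-X^*_{ij})^2$. Marginal weights correspond to constant $a$ and $b$.

### 2.2 The Noise Level

Call $(a,b)$ *admissible* if there are $\eta,\zeta>0$ such that
$$g_i=\frac1{a_i-\eta}>0,\quad h_j=\frac1{b_j-\zeta}>0,\quad \frac1n\sum_ig_i\le\zeta,\quad\frac1n\sum_jh_j\le\eta.\tag{2}$$
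We call $(\eta,\zeta)$ a *witness*. The *noise level* $e(a,b)$ is the smallest $t$ for which $(ta,tb)$ is admissible. As we will see, the penalty suppresses the noise only when $\lambda$ reaches $e(a,b)\tau$.

For constant weights $a=b=1$, condition (2) for $(ta,tb)$ reads $t\ge\eta+1/\zeta$ and $t\ge\zeta+\gamma/\eta$. Adding the two shows that $e=1+\sqrt\gamma$, with witness $(\sqrt\gamma,1)$.

### 2.3 The Price of Shrinkage

Write $\mathbf E_p,\mathbf E_q$ for averages under $p,q$, and put $\bar a=\mathbf E_pa$, $\bar b=\mathbf E_qb$. Define
$$\mathit{sh}(a,b)=\bar a\bar b\Big(\frac{\mathbf E_pa^2}{\bar a^2}+\frac{\mathbf E_qb^2}{\bar b^2}-1\Big),\qquad \Lambda(a,b)=e(a,b)^2\,\mathit{sh}(a,b).\tag{3}$$
The noise level counts all rows equally, whereas the shrinkage counts them by popularity. This mismatch is what favors partial weighting.

Replacing $(a,b)$ by $(ca,b/c)$ changes neither (1), nor admissibility, nor $\mathit{sh}$. We may therefore assume $\bar a=\bar b$ when convenient. The quantity $\Lambda$ is unchanged by rescaling $a$ and $b$ separately.

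Finally, call a weighting *regular* if, after it is scaled to have $e=1$, some witness satisfies
$$\frac1{\bar a}\Big(\mathbf E_p\frac1g-\frac1{\mathbf E_pg}\Big)+\frac1{\bar b}\Big(\mathbf E_q\frac1h-\frac1{\mathbf E_qh}\Big)<1.\tag{4}$$
This condition keeps the shrinkage itself from creating a spurious factor. For marginal weights its left side is zero.

## 3. Trace-Norm Error Under a Product Distribution

**Theorem 1.** *In the model of Section 2.1, fix a weighting $(a,b)$. Each of the following holds with probability tending to one.*

*(a) Suppose the weighting is regular and $\lambda=t\tau$ for a fixed $t>e(a,b)$. Then (1) has a unique minimizer, it has rank $r$, and*
$$\|\hat X-X^*\|^2_{\mathcal D}=(1+o(1))\,\frac{r\sigma^2n}{s}\big(1+\gamma+t^2\mathit{sh}(a,b)\big).$$

*(b) For any weighting, and simultaneously for all $\lambda>0$, every minimizer of rank at most $d^{1-\epsilon}$ satisfies*
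$$\|\hat X-X^*\|^2_{\mathcal D}\ge(1-o(1))\,\frac{r\sigma^2n}{s}\big(1+\gamma+\Lambda(a,b)\big).$$

For a regular weighting we call $\frac{r\sigma^2n}{s}(1+\gamma+\Lambda)$ its *tuned error*. It is approached as $t\downarrow e$, and no solution of rank at most $d^{1-\epsilon}$ improves on it asymptotically. If $s\ge n^{2+\delta}$ for a fixed $\delta>0$, taking $\epsilon$ small makes the rank restriction void.

The expression in (a) is a squared distance from the noise to a subdifferential, as in the denoising theory of Oymak and Hassibi (2016). To prove it for sampled entries, we construct a rank-$r$ stationary point and certify it for the convex problem. This strategy follows Chen et al. (2020), though our construction is different.

### 3.1 Basic Estimates

Let $M=\mathrm{diag}(\sqrt p)X\,\mathrm{diag}(\sqrt q)$ and $\Delta=M-M^*$, so that the error is $\|\Delta\|_F^2$. Let $A=\mathrm{diag}(a)$ and $B=\mathrm{diag}(b)$. If entry $(i,j)$ is drawn $c_{ij}$ times, put $\Omega_{ij}=c_{ij}/(sp_iq_j)$ and $\bar\Omega_{ij}=\Omega_{ij}-1$. Up to a constant, (1) equals
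$$\tfrac12\langle\Delta,\Omega\circ\Delta\rangle-\tau\langle G,\Delta\rangle+\lambda\|A^{1/2}MB^{1/2}\|_{\rm tr}.$$
Here $\circ$ is the entrywise product. Given the positions, the $G_{ij}$ are independent $\mathcal N(0,\Omega_{ij}/n)$ variables.

Define the residual $Z=\tau G-\Omega\circ\Delta$. Then $M$ is a minimizer exactly when $\lambda^{-1}A^{-1/2}ZB^{-1/2}$ is a subgradient of the trace-norm at $A^{1/2}MB^{1/2}$.

Let $M^*=U\Sigma V^\top$ be a thin singular value decomposition. Put $P_\perp H=(I-UU^\top)H(I-VV^\top)$ and $P_TH=H-P_\perp H$, and let
$$E_0=AUV^\top B\big/\sqrt{\bar a\bar b}.$$
We write $\|\cdot\|$ for the spectral norm. For a matrix $L$ with rows $L_i$, let $|L|_\infty=\sqrt n\max_i|L_i|$. The symbol $\lesssim$ hides constants and fixed powers of $\log n$. Since $d\ge n^\epsilon$, any such factor is smaller than every positive power of $d$.

**Lemma 2.** *With probability tending to one, the following hold, together with their analogues for columns.*

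1. *$\Sigma$ and $\Sigma^{-1}$ are bounded, and $|U|_\infty\lesssim1$. For each fixed function $\varphi$ of the type, $U^\top\mathrm{diag}(\varphi)U=(\mathbf E_p\varphi)I+o(1)$.*
2. *$\|\bar\Omega\|\lesssim nd^{-1/2}$, $\ \max_{ij}\Omega_{ij}\lesssim1+n/d$, and $\max_i\|\sum_j\bar\Omega_{ij}V_jV_j^\top\|\lesssim d^{-1/2}$. Uniformly over rows, the average of $\Omega_{ij}$ over the columns of each type is $1+o(1)$.*
3. *$\|G\|\lesssim1$, $\ |GV|_\infty\lesssim1$, and $\max_i\tau\sum_j|G_{ij}|\lesssim1$. Uniformly in $t\ge0$,*
$$\|P_T(G-tE_0)\|_F^2=(1+o(1))\,r\big(1+\gamma+t^2\mathit{sh}(a,b)\big).\tag{5}$$

*Proof.* Part 1 follows from the law of large numbers and the usual bound on Gaussian maxima.

Part 2 follows from the scalar and matrix Bernstein inequalities, applied to the $s$ independent draws. For $\bar\Omega$, the summands have norm $O(n/d)$ and the total variance is $O(n^2/d)$. For $\sum_j\bar\Omega_{ij}V_jV_j^\top$, both quantities are $\lesssim1/d$.

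For part 3, condition on the positions. The variances in each row and column of $G$ have bounded sum, so the matrix Gaussian series bound gives $\|G\|\lesssim1$. A row contains $O(d)$ observations, each contributing $\lesssim1/d$ to $\tau\sum_j|G_{ij}|$.

The rows of $GV$ are independent Gaussians with covariance $(I+o(1))/n$. Hence $|GV|_\infty\lesssim1$ and $\|GV\|_F^2\to r$. Likewise $\|G^\top U\|_F^2\to r\gamma$. The entries of $U^\top GV$ and the scalar $\langle G,P_TE_0\rangle$ are centered Gaussians of variance $\lesssim1/n$. Finally, part 1 gives
$$\|P_TE_0\|_F^2=\|E_0V\|_F^2+\|U^\top E_0\|_F^2-\|U^\top E_0V\|_F^2\to r\,\mathit{sh}(a,b).$$
Together these prove (5). ∎

If $L$ and $R$ have $r$ columns $L^c,R^c$, then $\bar\Omega\circ(LR^\top)=\sum_c\mathrm{diag}(L^c)\,\bar\Omega\,\mathrm{diag}(R^c)$. Therefore
$$\|\bar\Omega\circ(LR^\top)\|\lesssim d^{-1/2}|L|_\infty|R|_\infty.\tag{6}$$

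For a rank-$r$ matrix $M=LCR^\top$ with $C$ of size $r\times r$, let $\mathrm{polar}(\cdot)$ replace each nonzero singular value by 1, and define
$$E(M)=A^{1/2}\,\mathrm{polar}(A^{1/2}MB^{1/2})\,B^{1/2}=AL\,\Phi\,R^\top B.$$
Here $\Phi=H_L^{-1/2}\,\mathrm{polar}(H_L^{1/2}CH_R^{1/2})\,H_R^{-1/2}$, with $H_L=L^\top AL$ and $H_R=R^\top BR$. Thus $\Phi$ is a smooth function of three invertible $r\times r$ matrices. By Lemma 2, $\|E(M^*)-E_0\|_F=o(1)$.

### 3.2 The Spectrum of the Noise

**Lemma 3.** *For every $t<e(a,b)$ there is $c>0$ such that, with probability tending to one, at least $cn$ singular values of $A^{-1/2}GB^{-1/2}$ exceed $t$.*

*Proof.* Condition on the positions, and let $H$ be the symmetric matrix with off-diagonal block $A^{-1/2}GB^{-1/2}$ and zero diagonal blocks. By Lemma 2, its entry variances are uniformly $o(1)$, and their sums over each type converge.

Expand $\mathbf E(H^{2\ell})_{ii}$ over closed walks, as in Wigner's theorem. The walks other than doubly traversed trees contribute at most a constant times the largest variance. Hence $\mathbf E(H^{2\ell})_{ii}$ converges uniformly to a number $\mu_\ell(i)$ that depends only on the type. We have $\mu_0=1$, and splitting a walk at its first return gives
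$$\mu_{\ell+1}(i)=\sum_{k=0}^{\ell}\mu_k(i)\,\frac1n\sum_j\frac{\mu_{\ell-k}(j)}{a_ib_j}.$$
The same recursion holds with rows and columns exchanged.

These moments grow at most exponentially, and the normalized traces concentrate by the Gaussian Poincaré inequality. So the spectral distribution of $H$ converges in probability to a symmetric law with compact support. Let $\rho$ be the top of that support. Every type has positive frequency, so $\mu_\ell=O(\rho^{2\ell})$ for every type.

For $t'>\rho$, the series
$$g_i=\frac1{t'a_i}\sum_\ell\frac{\mu_\ell(i)}{t'^{2\ell}},\qquad h_j=\frac1{t'b_j}\sum_\ell\frac{\mu_\ell(j)}{t'^{2\ell}}$$
converge. Put $\eta=\frac1n\sum h_j$ and $\zeta=\frac1n\sum g_i$. The recursions say that $g_i(t'a_i-\eta)=1$ and $h_j(t'b_j-\zeta)=1$. Thus $(t'a,t'b)$ is admissible, and so $\rho\ge e(a,b)$. ∎

For the opposite direction we use a theorem of Bandeira, Boedihardjo and van Handel (2023), combined with the formula of Lehner (1999). Let $\mathbf G$ be a centered symmetric Gaussian matrix of dimension $D$. Put $\varsigma^2=\|\mathbf E\,\mathbf G^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. For deterministic symmetric $K$ and $\Gamma'\succ0$, with probability at least $1-1/D$,
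$$\lambda_{\max}(\mathbf G-K)\le\lambda_{\max}\big(\Gamma'^{-1}-K+\mathbf E[\mathbf G\Gamma'\mathbf G]\big)+O\big(\sqrt{v\varsigma}\log^{3/4}D+v\sqrt{\log D}\big).\tag{7}$$

**Lemma 4.** *Suppose $\bar a=\bar b$, and some witness satisfies (4) and satisfies (2) with strict inequalities. Let $Z_0=P_\perp G+P_TE_0$. There is $c>0$ such that, with probability tending to one,*
$$f^\top Af+f'^\top Bf'-2f^\top Z_0f'\ge c\,(|f|^2+|f'|^2)\quad\text{whenever }V^\top f'=0.$$

*Proof.* Let $\mathbf G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$ and $\Gamma=\mathrm{diag}(g,h)$. Define
$$W=\begin{pmatrix}(A-\eta-1/\mathbf E_pg)\,U\\-(B-\zeta-1/\mathbf E_qh)\,V\end{pmatrix},\qquad K=(A\oplus B)-WW^\top/\bar a .$$
By Lemma 2,
$$W^\top\Gamma W=\Big(\mathbf E_p\frac1g-\frac1{\mathbf E_pg}+\mathbf E_q\frac1h-\frac1{\mathbf E_qh}\Big)I+o(1).$$
By (4), this stays below $\bar aI$ by a fixed margin. Hence
$$\Gamma'=(\Gamma^{-1}-WW^\top/\bar a)^{-1}=\Gamma+\Gamma W(\bar aI-W^\top\Gamma W)^{-1}W^\top\Gamma$$
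is positive definite, and the entries of $\Gamma'-\Gamma$ are $\lesssim1/n$.

Given the positions, $\mathbf E[\mathbf G\Gamma'\mathbf G]$ has diagonal entry $\frac1n\sum_j\Omega_{ij}\Gamma'_{jj}$ at row $i$, and similarly at each column. Its entry at $(i,j)$ is $\Omega_{ij}\Gamma'_{ij}/n$, and all other entries vanish. In spectral norm it is therefore
$$\Big(\frac1n\sum_jh_j\Big)I\oplus\Big(\frac1n\sum_ig_i\Big)I+o(1).$$
We also have $\Gamma'^{-1}-K=-(\eta I\oplus\zeta I)$, $\varsigma=O(1)$ and $v^2\lesssim1/n+1/d$. The strict inequalities in (2) and the bound (7) now give $K-\mathbf G\succeq c_0I$ for a fixed $c_0>0$.

Write $f=f_\perp+Uz$ with $U^\top f_\perp=0$, and let $\omega=(f_\perp,f')$. Then $W^\top\omega=U^\top Af_\perp-V^\top Bf'$. Up to an error $o(|f|^2+|f'|^2)$,
$$f^\top Z_0f'=f_\perp^\top Gf'+z^\top V^\top Bf',\qquad f^\top Af=f_\perp^\top Af_\perp+2z^\top U^\top Af_\perp+\bar a|z|^2 .$$
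Up to the same error, the form in the lemma equals
$$\omega^\top(K-\mathbf G)\,\omega+\bar a\,\big|z+W^\top\omega/\bar a\big|^2.$$
Since $\|W\|=O(1)$, this is at least a constant times $|\omega|^2+|z|^2$. ∎

### 3.3 The Upper Bound

We prove Theorem 1(a). Absorb $t$ into the weights, so that $\lambda=\tau$, and arrange $\bar a=\bar b$. Multiplying the witness at the noise level by $t/e>1$ preserves (4) and makes (2) strict. Thus Lemma 4 applies.

**A fixed-point equation.** Consider triples $\chi=(x,y,C)$ with $U^\top x=0$ and $V^\top y=0$. Put $L=U+x$, $R=V+y$ and $M=LCR^\top$, and define
$$N=\tau G-\bar\Omega\circ(M-M^*)-\tau E(M).$$
Then $Z-\tau E(M)=M^*-M+N$. Define a map $\Psi(\chi)=(x^+,y^+,C^+)$ by
$$\begin{aligned}x^+&=(I-UU^\top)\,NR\,[C(I+y^\top y)]^{-1},\\ y^+&=(I-VV^\top)\,N^\top L\,[C^\top(I+x^\top x)]^{-1},\\ C^+&=(\Sigma+U^\top NR)(I+y^\top y)^{-1}.\end{aligned}$$
At a fixed point, the first and third equations say that $(Z-\tau E(M))R=0$. The second says that $(Z-\tau E(M))^\top L=VJ$ for some matrix $J$. Multiplying by $R^\top$ gives $J=0$. A fixed point therefore satisfies
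$$(Z-\tau E(M))R=0,\qquad(Z-\tau E(M))^\top L=0.\tag{8}$$

**Two Lipschitz bounds.** Use the norms
$$|\chi|_2=\|x\|_F+\|y\|_F+\|C\|_F,\qquad|\chi|_\infty=|x|_\infty+|y|_\infty+\|C\|_F.$$
They satisfy $|\chi|_2\lesssim|\chi|_\infty\le\sqrt n\,|\chi|_2$. Let $\chi_0=(0,0,\Sigma)$, and work on the convex set $|\chi-\chi_0|_\infty\le d^{-1/4}$.

On this set, Lemma 2 and (6) give $\|N\|\lesssim d^{-1/2}$, and the rows and columns of $N$ have $\ell_1$ norm $\lesssim1$. For a variation $\dot\chi=(\dot x,\dot y,\dot C)$, the derivative of $NR$ is
$$N\dot y-\tau\dot ER-\big(\bar\Omega\circ(\dot xCR^\top)\big)R-\big(\bar\Omega\circ(LJ^\top)\big)R,\qquad J=R\dot C^\top+\dot yC^\top .$$
Each of the four terms has Frobenius norm $\lesssim d^{-1/4}|\dot\chi|_2$, and has $|\cdot|_\infty$ norm $\lesssim|\dot\chi|_\infty$:

- For the first term, this follows from the two bounds on $N$.
- For the second, it follows from the smoothness of $\Phi$ and $\tau=O(d^{-1/2})$.
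- Row $i$ of the third is $\dot x_i^\top C\sum_j\bar\Omega_{ij}R_jR_j^\top$. The sum has norm $\lesssim d^{-1/4}$, by Lemma 2 and $|y|_\infty\le d^{-1/4}$.
- Column $c'$ of the fourth is $\sum_c\mathrm{diag}(L^c)\,\bar\Omega\,\mathrm{diag}(R^{c'})J^c$. Use $\|\bar\Omega\|\lesssim nd^{-1/2}$ for the Frobenius norm, and $\sum_j|\bar\Omega_{ij}|=O(n)$ for the other norm.

The same bounds hold for $N^\top L$. Moreover $\|NR\|_F\lesssim d^{-1/2}$ and $|NR|_\infty\lesssim1$, the derivatives of $x^\top x$ and $y^\top y$ are $\lesssim d^{-1/4}|\dot\chi|_2$, and the projections have norm $\lesssim1$ for $|\cdot|_\infty$.

It follows that, for a fixed power $\kappa$ of $\log n$, the map $\Psi$ is $\kappa d^{-1/4}$-Lipschitz in $|\cdot|_2$ and $\kappa$-Lipschitz in $|\cdot|_\infty$. Lemma 2 also gives $|\Psi(\chi_0)-\chi_0|_\infty\lesssim d^{-1/2}$.

**Convergence.** Let $\chi_{k+1}=\Psi(\chi_k)$. While the iterates remain in our set,
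$$|\chi_{k+1}-\chi_k|_\infty\lesssim d^{-1/2}\min\big\{\kappa^k,\ \sqrt n\,(\kappa d^{-1/4})^k\big\}.$$
For $k\ge8/\epsilon$, the second expression is at most $2^{-k}$. The steps therefore have total length $\lesssim d^{-1/2}$. So the iterates stay in the set and converge to a fixed point $\chi$ with
$$|\chi-\chi_0|_\infty\lesssim d^{-1/2},\qquad|\chi-\chi_1|_2\lesssim d^{-3/4}.$$
Substituting $\chi_1$ into $M=LCR^\top$ gives
$$\|\Delta-\tau P_T(G-E_0)\|_F=o(\tau).\tag{9}$$
Together with (5), this is the error claimed in the theorem.

**Optimality.** By (6), $\|\bar\Omega\circ\Delta\|\lesssim1/d$. Hence (9) gives $\|Z/\tau-Z_0\|=o(1)$. By Lemma 4, the matrix
$$\begin{pmatrix}A&-Z/\tau\\-Z^\top/\tau&B\end{pmatrix}$$
is positive definite on a subspace of codimension $r$. So $\tilde Z=\tau^{-1}A^{-1/2}ZB^{-1/2}$ has at most $r$ singular values that are at least 1.

By (8), $\tilde Z$ is $\mathrm{polar}(A^{1/2}MB^{1/2})$ plus a matrix with orthogonal row and column spaces. The polar factor already supplies $r$ singular values equal to 1, so the remainder has norm less than 1. Thus $\tilde Z$ is a subgradient and $M$ is a minimizer.

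Any other minimizer has the same fitted values, and hence the same $\tilde Z$. The strict inequality forces it to have the form $M+H$ with $H=LJR^\top$ and $\Omega\circ H=0$. By (6), $\|H\|=\|\bar\Omega\circ H\|\lesssim d^{-1/2}\|H\|$, so $H=0$. ∎

### 3.4 The Lower Bound

We prove Theorem 1(b). Write $\lambda=t\tau$, with $t>0$ arbitrary, and let $M$ be a minimizer of rank at most $d^{1-\epsilon}$. We may assume $\|\Delta\|_F\le C\tau$ for a large fixed $C$, since otherwise the bound holds. Then
$$\|\Delta\|_{\rm tr}=O\big(\tau\sqrt{\min\{d^{1-\epsilon},n\}}\big)=O(d^{-\epsilon/2}).\tag{10}$$

We first identify $P_TZ$. Let $\tilde Z=\lambda^{-1}A^{-1/2}ZB^{-1/2}$ and $\tilde M^*=A^{1/2}M^*B^{1/2}$. The subgradient condition and (10) give
$$\|\tilde Z\|\le1,\qquad\langle\tilde Z,\tilde M^*\rangle\ge\|\tilde M^*\|_{\rm tr}-o(1).$$
The $r$ nonzero singular values of $\tilde M^*$ are bounded below. So each corresponding pair of singular vectors satisfies $\tilde u^\top\tilde Z\tilde v=1-o(1)$. It follows that $\tilde Z\tilde v=\tilde u+o(1)$ and $\tilde Z^\top\tilde u=\tilde v+o(1)$. These vectors span the columns of $A^{1/2}U$ and $B^{1/2}V$, and therefore
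$$\|P_T(Z-\lambda E_0)\|_F=o(\lambda).$$

Now test against $F=P_T(G-tE_0)$. By Lemma 2, $F$ is a sum of two products $LR^\top$ with $|L|_\infty|R|_\infty\lesssim1+t$. Thus (6) and (10) give $|\langle\Delta,\bar\Omega\circ F\rangle|=o(\tau(1+t))$. Hence
$$\langle\Delta,F\rangle=\langle\tau G-Z,F\rangle-\langle\Delta,\bar\Omega\circ F\rangle=(1+o(1))\,\tau\|F\|_F^2 .$$
By Cauchy–Schwarz and (5),
$$\|\Delta\|_F^2\ge(1-o(1))\,r\tau^2\big(1+\gamma+t^2\mathit{sh}(a,b)\big).\tag{11}$$
In particular, $t=O(1)$.

It remains to show that $t\ge e(a,b)-o(1)$. Let $k=\min\{d,n\}$. By (10),
$$\langle\Delta,\Omega\circ\Delta\rangle=\langle\tau G-Z,\Delta\rangle\lesssim\tau\|\Delta\|_{\rm tr}\lesssim\tau^2\sqrt k .$$
Since $\max\Omega_{ij}\lesssim n/k$, we get $\|\Omega\circ\Delta\|_F^2\lesssim n\tau^2/\sqrt k$, which is $o(n\tau^2)$.

So $A^{-1/2}GB^{-1/2}$ is within Frobenius distance $o(\sqrt n)$ of $t\tilde Z$, whose spectral norm is at most $t$. Singular values are 1-Lipschitz in the Frobenius norm, and Lemma 3 forces $t\ge e(a,b)-o(1)$. Substitute this into (11). All events used are independent of the choice of $\lambda$. ∎

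Both proofs still apply if the weights are multiplied by data-dependent factors that are uniformly $1+o(1)$. Such factors change $A$, $B$ and $E(M^*)$ by $o(1)$, and leave every fixed margin intact. In particular, the weights may be computed from empirical marginals.

## 4. Optimally Weighted Trace Norm

Theorem 1 reduces the choice of weights to minimizing $\Lambda$. Optimizing an error formula over weights has been used for $\ell_1$ recovery (Díaz et al., 2018). Here it leads to a convex program. Put
$$n_{\rm eff}=\Big(\sum_ip_i^{1/3}\Big)^{3/2}\le n,\qquad m_{\rm eff}=\Big(\sum_jq_j^{1/3}\Big)^{3/2}\le m.$$

**Theorem 5.** *The function $\Lambda$ has a unique minimizer, up to rescaling $a$ and $b$. This minimizer is regular. Normalized by $e=1$ and $\bar a=\bar b$, it has a witness $(\eta,\zeta)$ and constants $\theta,\theta'>0$ such that*
$$(a_i-\theta)(a_i-\eta)^2=\frac{\theta}{np_i},\qquad(b_j-\theta')(b_j-\zeta)^2=\frac{\theta'}{nq_j}.\tag{12}$$
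*Whenever $p_k>p_i$, the optimal weights satisfy*
$$\Big(\frac{p_k}{p_i}\Big)^{2/3}<\frac{w_k}{w_i}<\frac{p_k}{p_i},\tag{13}$$
*and likewise for columns. The minimum value $\Lambda^*$ satisfies*
$$\max\{n_{\rm eff},m_{\rm eff}\}\le n\Lambda^*\le\min\big\{3(n_{\rm eff}+m_{\rm eff}),\ (\sqrt n+\sqrt m)^2\big\}.\tag{14}$$
*Equality $n\Lambda^*=(\sqrt n+\sqrt m)^2$ holds exactly when $p$ and $q$ are both uniform.*

*Proof.* By homogeneity, we minimize $\mathit{sh}$ over admissible pairs with $\bar a=\bar b$. On this hyperplane,
$$\mathit{sh}=\mathbf E_pa^2+\mathbf E_qb^2-\bar a\bar b=\mathrm{Var}_p\,a+\mathrm{Var}_q\,b+\bar a^2,$$
which is strictly convex and coercive. The constraints (2) are convex in $(a,b,\eta,\zeta)$ and strictly feasible, and they keep bounded feasible points away from the poles. So a unique minimizer $(a,b)$ exists. By uniqueness it is constant on types, even if we allow arbitrary vectors. It has $e=1$, since otherwise we could scale it down.

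Attach multipliers $2\theta,2\theta'\ge0$ to the last two inequalities in (2), and $\nu$ to $\bar a-\bar b=0$. The optimality conditions are
$$p_i(2a_i-\bar a+\nu)=\frac{2\theta g_i^2}{n},\qquad q_j(2b_j-\bar a-\nu)=\frac{2\theta'h_j^2}{n},$$
$$\frac\theta n\sum_ig_i^2=\theta',\qquad\frac{\theta'}n\sum_jh_j^2=\theta .$$
Summing the first two over $i$ and $j$ gives $\bar a+\nu=2\theta'$ and $\bar a-\nu=2\theta$. Thus $\theta+\theta'=\bar a$. Both multipliers are then positive, both constraints are tight, and (12) follows.

Along the curve (12), for $a>\max\{\theta,\eta\}$,
$$-\frac{d\log p}{d\log a}=\frac a{a-\theta}+\frac{2a}{a-\eta}>3 .$$
Since $w=pa$, this proves (13).

For regularity, assume by symmetry that $\theta'\ge\theta$. The numbers $\pi_i=\theta g_i^2/(n\theta')$ sum to one, and (12) says that $p_i=\theta'\pi_i/(a_i-\theta)$. Summing and applying Jensen's inequality gives $\sum_i\pi_i(a_i-\theta)\ge\theta'$. Hence
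$$\bar a=\theta+\theta'\le\sum_i\pi_ia_i=\eta+\frac{\theta}{\theta'}\,\zeta\le\eta+\zeta .$$
It follows that $\mathbf E_p(1/g)+\mathbf E_q(1/h)=2\bar a-\eta-\zeta\le\bar a$, which implies (4).

For (14), Hölder's inequality gives
$$n_{\rm eff}^2\le\Big(\sum_ig_i\Big)^2\,\mathbf E_pg^{-2},$$
with equality when $g_i\propto p_i^{1/3}$. At the optimum, $\mathit{sh}\ge\mathbf E_pa^2\ge\mathbf E_pg^{-2}$ and $\mathit{sh}\ge\mathbf E_qb^2\ge\zeta^2$. So $n_{\rm eff}\le n\Lambda^*$, and similarly $m_{\rm eff}\le n\Lambda^*$.

Conversely, choose $g_i\propto p_i^{1/3}$, scaled so that $\zeta=\frac1n\sum g_i$ satisfies $\zeta^2=\mathbf E_pg^{-2}=n_{\rm eff}/n$. Choose $h$ and $\eta$ in the same way. Let $a=1/g+\text{const}$ and $b=1/h+\text{const}$, with $\bar a=\bar b=\eta+\zeta$. The two constants are at least $\eta$ and $\zeta$ respectively, so this pair is admissible. It has
$$\mathit{sh}\le\zeta^2+\eta^2+(\eta+\zeta)^2\le3(n_{\rm eff}+m_{\rm eff})/n .$$

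Finally, constant weights give $n\Lambda=(\sqrt n+\sqrt m)^2$. By uniqueness and (12), they are optimal exactly when both marginals are uniform. ∎

For a square matrix, marginal weights have tuned error $6r\sigma^2n/s$. Suppose a tenth of the users and a tenth of the movies each account for 84% of the observations. Solving the optimality conditions numerically lowers the constant 6 to about 4.35, with weights that amount to $\alpha\approx0.83$.

With many equally frequent types, whose popularities decay as $k^{-2}$, the ratios $n_{\rm eff}/n$ and $m_{\rm eff}/m$ tend to zero. By (14), the constant then tends to 2.

## 5. Partial Weighting

The weights $p^\alpha,q^\alpha$ correspond to $a_i=(np_i)^{\alpha-1}$ and $b_j=(mq_j)^{\alpha-1}$. Write $\Lambda(\alpha)$ for the resulting value, with $\alpha\in[0,1]$. Let
$$J(p)=\sum_i(p_i-1/n)\log p_i,$$
and define $J(q)$ in the same way. This is the symmetrized Kullback–Leibler divergence from the uniform distribution, and is positive unless $p$ is uniform.

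**Theorem 6.**

*(a) All $\alpha$ close enough to 1 are regular, and*
$$\frac{d}{d\alpha}\log\Lambda(\alpha)\Big|_{\alpha=1}=J(p)+J(q).$$

*(b) Let $np_i=1+\delta\varphi_i$ and $mq_j=1+\delta\psi_j$. Here $\varphi,\psi$ are fixed functions of the type, with mean zero and mean squares $v_p,v_q$, not both zero. For small $\delta$, every $\alpha\in[0,1]$ is regular. As $\delta\to0$, the minimizers of $\Lambda(\alpha)$ converge to*
$$\alpha^*=1-\frac{v_p+v_q}{2(2+\sqrt\gamma)v_p+2(2+1/\sqrt\gamma)v_q}.\tag{15}$$

*(c) If $q$ is uniform and $p$ is not, every $\alpha$ is regular, and every minimizer of $\Lambda(\alpha)$ lies in $(2/3,1)$.*

*Proof.* We first expand the noise level near constant weights. Suppose $a$ and $b$ have uniform average 1, have variances $v,v'$ under the uniform distributions, and are entrywise within $\delta$ of 1. Put $t_0=1+\sqrt\gamma$. Comparison with constant weights gives $e\le t_0+O(\delta)$.

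Let $(ta,tb)$ be admissible with $t\le t_0+O(\delta)$. Jensen's inequality gives $t\ge\eta+1/\zeta$ and $t\ge\zeta+\gamma/\eta$. Adding these forces $t=t_0+O(\delta)$ and $(\eta,\zeta)=(\sqrt\gamma,1)+O(\sqrt\delta)$. So $g$ and $h$ are nearly constant, and the weighting is regular for small $\delta$.

In this range, a Taylor expansion turns (2) into
$$t\ge\eta+\frac1\zeta+\frac{t^2v}{t-\eta}+O(\delta^3),\qquad t\ge\zeta+\frac\gamma\eta+\frac{t^2v'}{t-\zeta}+O(\delta^3).$$
The function $\zeta+1/\zeta+\eta+\gamma/\eta$ has a nondegenerate minimum $2t_0$ at $(\eta,\zeta)=(\sqrt\gamma,1)$. Adding the two inequalities therefore gives
$$2t\ge2t_0+t_0^2(v+v'/\sqrt\gamma)-O(\delta^3).$$
This is attained up to $O(\delta^3)$ by taking $\zeta=1$ and moving $\eta$ by $O(\delta^2)$ to equalize the right sides.

Combining with (3),
$$\log\frac{\Lambda}{t_0^2}=\log\bar a+\log\bar b+(1+\sqrt\gamma)v+\Big(1+\frac1{\sqrt\gamma}\Big)v'+\mathrm{Var}_p\,a+\mathrm{Var}_q\,b+O(\delta^3).\tag{16}$$

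Put $\beta=1-\alpha$, and normalize the power weights to have uniform average 1. For (a), we have $\log\bar a=-\beta J(p)+O(\beta^2)$, and likewise for $\bar b$. All other terms in (16) are $O(\beta^2)$.

For (b), up to $O(\delta^3)$ we have $\log\bar a=-\beta\delta^2v_p$ and $v=\mathrm{Var}_p\,a=\beta^2\delta^2v_p$. So, uniformly in $\beta\in[0,1]$, the right side of (16) is
$$\delta^2\Big[-\beta(v_p+v_q)+\beta^2\big((2+\sqrt\gamma)v_p+(2+1/\sqrt\gamma)v_q\big)\Big]+O(\delta^3).$$
Minimizing the quadratic gives (15).

For (c), we have $b\equiv1$. The second term of (4) vanishes, and the first is less than 1 because $1/g<a$. The pair $(ta,t)$ is admissible exactly when $(a,t^2)$ is, so
$$e^2=\min_{0<\eta<\min a}\Big[\frac1n\sum_i\frac1{a_i-\eta}+\frac\gamma\eta\Big],\qquad\mathit{sh}=\frac{\mathbf E_pa^2}{\bar a}.$$
Let $\ell_i=-\log(np_i)$, so that $a_i=\exp(\beta\ell_i)$. Differentiating at the unique minimizing $\eta$ gives
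$$\frac{d\log\Lambda}{d\beta}=\sum_i(\omega_i-\pi_i)\ell_i,\qquad\omega_i=p_i\Big(\frac{2a_i^2}{\mathbf E_pa^2}-\frac{a_i}{\bar a}\Big),\qquad\pi_i=\frac{a_i}{ne^2(a_i-\eta)^2}.$$
Both $\omega$ and $\pi$ sum to one; for $\pi$ this is the stationarity condition in $\eta$. Since $p_i\propto a_i^{-1/\beta}$, the ratio $\omega_i/\pi_i$ is a positive multiple of
$$a_i^{3-1/\beta}\,(2-\mathit{sh}/a_i)\,(1-\eta/a_i)^2 .$$
For $\beta\ge1/3$, this expression is nonpositive up to $a_i=\mathit{sh}/2$ and strictly increasing afterwards. Thus $\omega_i-\pi_i$ changes sign exactly once as $\ell_i$ increases, from negative to positive. The derivative is therefore positive for $\beta\ge1/3$. By (a), it is negative at $\beta=0$. ∎

When $v_p=v_q$, formula (15) becomes
$$\alpha^*=1-\frac1{4+\sqrt{m/n}+\sqrt{n/m}}.$$
This is $5/6$ for a square matrix, and $0.89$ for the dimensions of the Netflix data. That data is neither a product sample nor nearly uniform, so the agreement with the reported $0.9$ is only an illustration.

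## 6. Discussion

Marginal weights make the noise equally strong in all rows, and so they minimize a natural measure of its size. But prediction error is charged mostly to popular rows and columns. We showed that under product sampling it pays to shrink these somewhat less, and to suppress the noise by shrinking the rare ones somewhat more. The optimal regularization of a user still grows with the number of ratings, but sublinearly, and always faster than the power $2/3$.

Our analysis keeps the rank and the number of types fixed, and takes the factors to be independent of popularity. For sparse samples, the lower bound does not cover small values of $\lambda$ whose solutions have rank above $(s/n)^{1-\epsilon}$. We do not know whether such solutions can do better. The results also concern the regularized estimator itself. A separate debiasing step, as in Chen et al. (2019), aims to remove the shrinkage term that we have minimized.
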